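# Depth as a regularization parameter: norm-bounded ReLU networks for finitely smoothing inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether expanding a deep network until it meets the discrepancy principle regularizes an ill-posed problem when no penalty is used. We consider ReLU networks of unrestricted width on the unit cube of $\mathbb R^d$, in which the weights and bias of each neuron have $\ell^1$ norm at most $r$. The forward operator may be nonlinear and is assumed to satisfy a two-sided smoothing estimate of finite order $a$. For $d\le3$, we fix $r>1$ and add layers until some network fits the data. As the noise level $\delta$ vanishes, every such network converges in $L^1$, for every bounded measurable solution. For $C^s$ solutions with $0<s<2$, it attains the optimal rate $\delta^{s/(s+a)}$. We also study schedules in which the depth $L$ and the radius both vary and the gain $G=r^{L+1}$ grows by bounded factors. For a linear model problem with $d\ge2$, every such schedule of bounded depth diverges for some Hölder solution, whichever fitting network is returned. For $d=2,3$, the depth required for convergence on all continuous solutions has the exact order $\log\log G$. For $d\ge5$, schedules of unbounded depth have the sharp smoothness threshold $a(d-4)/(2a+4)$.

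## 1 Introduction

Many problems in imaging and parameter identification require the recovery of a function $f^\dagger$ from an operator equation

$$A(f)=g,\qquad g=A(f^\dagger),\tag{1}$$

when only a measurement $g^\delta$ with $\|g^\delta-g\|_{\mathcal Y}\le\delta$ is available. Since $A$ damps oscillations, a function can fit the data and still be far from $f^\dagger$. Classical regularization excludes such functions by a penalty, by early stopping, or by projection [1].

Experience with untrained networks suggests that a network architecture can serve the same purpose [2–4]. Recovery guarantees are known for sufficiently overparametrized networks whose training is stopped early [5, 6]. Wang et al. [7] instead enlarge a shallow network until the discrepancy principle holds. They treat solutions in a Barron space, and use either a known bound on the Barron norm or a penalty. Zhu, Wang and Zhang [8] extend this scheme to deep networks with bounded parameters, for a broad class of operators. Both of their algorithms include a coercive penalty. Their convergence proof rests on a bound for that penalty, and it gives no rate.

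Without a penalty, the network class has to approximate $f^\dagger$ at the resolution of the data while excluding oscillations on finer scales. Such a balance between a direct and an inverse estimate is familiar from regularization in Hilbert scales [9, 10]. For norm-bounded ReLU networks, a single wave of unit height and frequency $n$ requires a product of layer norms of order $n^2$. An arbitrary bounded function of frequency $n$ should therefore cost no more than this. The rates in [11] correspond to the cost $n^{d+1}$, and those for shallow networks in [12] to $n^{(d+3)/2}$. The recent preprint [13] lowers the latter exponent with a second hidden layer, to $12/5$ in the plane. For $d\ge2$, these bounds do not give the required balance.

This leaves the question behind [8] unanswered: *does the network class regularize on its own, and is depth needed for it to do so?* We answer both parts for finitely smoothing operators, unrestricted width, and the neuronwise $\ell^1$ parameter norm of [11]. The main contributions are as follows.

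- For $d\le3$, depth alone is a regularization parameter. The penalty-free method converges in $L^1$ for every bounded solution. It is order optimal on $C^s$, $0<s<2$, without knowing $s$ or any bound on the solution (Theorem 3).
- For $d\ge2$, width and radius cannot replace depth. For a linear model problem, bounded depth forces divergence for some Hölder solution. For $d=2,3$, we determine the necessary growth of the depth up to a constant factor. For $d\ge5$, we find the sharp smoothness threshold (Theorems 3 and 4).
- For $d\le3$, the same method regularizes the backward heat equation for continuous initial data that vanish on the boundary (Theorem 5).

Section 2 contains the stability and approximation estimates. Section 3 presents the algorithm and its convergence analysis. Section 4 treats the two model problems, and Section 5 concludes. One proof is deferred to Appendix A.

## 2 Preliminaries

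### 2.1 Notation

Let $\Omega=(0,1)^d$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Omega)$. We write $C^0=C(\overline\Omega)$, and $C^s=C^{m,\alpha}(\overline\Omega)$ for $s=m+\alpha$ with $m$ a nonnegative integer and $0<\alpha\le1$. A *dyadic* number is a power of two, and logarithms are natural. Constants $C,c>0$ may depend on the fixed data of a statement, but not on the frequency, depth, stage or noise level unless indicated. We fix a nonzero function $0\le\zeta\in C_c^\infty(0,1)$ and put $Z(x)=\prod_j\zeta(x_j)$.

For $a>0$ and $h\in L^2(\Omega)$, let $\|h\|_{\widetilde H^{-a}}$ be the $H^{-a}(\mathbb R^d)$ norm of the zero extension of $h$. We also use

$$\|h\|_{H^{-a}}=\sup\{\langle h,\varphi\rangle:\varphi\in C_c^\infty(\Omega),\ \|\varphi\|_{H^a(\mathbb R^d)}\le1\}\le\|h\|_{\widetilde H^{-a}}.$$

With $\Delta_t^jh(x)=h(x+te_j)-2h(x)+h(x-te_j)$, define the seminorm

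$$[h]=\max_j\sup_{0<t<1/2}t^{-2}\|\Delta_t^jh\|_{L^1(\Omega\cap\{t<x_j<1-t\})}.$$

Periodic functions live on $\mathbb T^d=\mathbb R^d/2\mathbb Z^d$, with normalized measure. Let $\mathcal T_n$ be the span of the functions $e^{i\pi l\cdot x}$ with $|l|_\infty\le n$. The Fejér kernel $F_m\ge0$ has Fourier coefficients $\prod_j(1-|l_j|/m)_+$. The de la Vallée Poussin kernel $v_m$ is the tensor product of the univariate kernels $2F_{2m}-F_m$. The operator $V_mh=v_m*h$ reproduces $\mathcal T_m$, maps into $\mathcal T_{2m}$, and has norm at most $3^d$ on every $L^p$. By Jackson's theorem,

$$\|h-V_mh\|_\infty\le Cm^{-s}\|h\|_{C^s(\mathbb T^d)},\qquad \|h-V_mh\|_{L^1}\le Cm^{-1}\|\nabla h\|_{L^1}.\tag{2}$$

We put $U_1=V_1$, and $U_\nu=V_\nu-V_{\nu/2}$ for dyadic $\nu\ge2$.

### 2.2 Deep neural networks with bounded parameters

Let $\sigma(t)=\max\{t,0\}$. A network with $K\ge1$ hidden layers and parameters $\Theta=(W_\ell,b_\ell)_{\ell=1}^{K+1}$ realizes the scalar function $\phi_{K+1}$ given by

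$$\phi_1(x)=W_1x+b_1,\qquad \phi_{\ell+1}=W_{\ell+1}\sigma(\phi_\ell)+b_{\ell+1}.$$

The framework of [8] allows any norm on $\Theta$. We use

$$\|\Theta\|=\max_{\ell,i}\Big(|b_{\ell,i}|+\sum_j|W_{\ell,ij}|\Big).\tag{3}$$

Let $\mathcal N(L,r)$ be the set of realizations with $K\le L$, $\|\Theta\|\le r$ and arbitrary finite width. We call $r^{L+1}$ the *gain* of this class.

As in the construction of the multilayer spaces of [14], define

$$B_0=\{w\cdot x+b:|w|_1+|b|\le1\},\qquad B_{L+1}=\Big\{\sum_ic_i\sigma(u_i):u_i\in B_L,\ \sum_i|c_i|\le1\Big\},$$

where the sums are finite. These sets are convex and symmetric, and they contain the constant $1$. They increase with $L\ge1$, because $\sigma\circ\sigma=\sigma$. Their elements are bounded by $1$ on $\overline\Omega$ and are $1$-Lipschitz for the maximum norm.

**Lemma 1.** *Let $L\ge1$ and $r\ge1$.*

*(a) We have $\mathcal N(L,r)=r^{L+1}B_L$.*

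*(b) For $\phi\in B_L$, the derivative of $\phi$ along any axis-parallel segment in $\overline\Omega$ has total variation at most $2$. In particular, $[\phi]\le2$.*

Part (b) is a form of Savaré's observation that taking the positive part preserves bounded second variation [15].

*Proof.* (a) If $\|\Theta\|\le r$, induction shows that the components of $\phi_\ell$ lie in $r^\ell B_{\ell-1}$. Conversely, an element of $B_L$ is realized by a tree-shaped network with $\|\Theta\|\le1$ and no biases after the first layer. Multiplying its parameters by $r$ multiplies the output by $r^{L+1}$.

(b) For a continuous piecewise linear function $u$ on $[0,1]$, extend $u'$ by zero, and let $\operatorname{var}(u)$ be its total variation on $\mathbb R$. This is a seminorm. Passing from $u$ to $\sigma(u)$ replaces $u'$ by zero on each maximal interval where $u\le0$. The extended derivative is nonpositive just to the left of such an interval and nonnegative just to its right. The replacement makes the transition monotone, so $\operatorname{var}(\sigma(u))\le\operatorname{var}(u)$.

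On axis-parallel unit segments we have $\operatorname{var}\le2$ on $B_0$, and hence on every $B_L$. Finally,

$$u(x+t)-2u(x)+u(x-t)=\int(t-|y-x|)_+\,u''(dy),\tag{4}$$

and integration in $x$ gives $[\phi]\le2$. ∎

The next lemma converts this bound into stability. Let $\rho_t$ be the tensor product of even, nonnegative standard mollifiers with compact support in $(-t,t)$, and let $\Omega_t=(t,1-t)^d$.

**Lemma 2.** *For $h\in L^2(\Omega)$ and $0<t\le1/4$,*

$$\|h\|_{L^1(\Omega)}\le C\|\rho_t*h\|_{L^1(\Omega_t)}+Ct^2[h]\le C\big(t^{-a}\|h\|_{H^{-a}}+t^2[h]\big).$$

*Proof.* Let $M_j$ denote mollification in $x_j$. The function $(I-M_j)h$ is an average of $-\frac12\Delta_y^jh$ over $|y|<t$. Since $I-M_1\cdots M_d=\sum_jM_1\cdots M_{j-1}(I-M_j)$, we obtain

$$\|h-\rho_t*h\|_{L^1(\Omega_t)}\le Ct^2[h].$$

For $0<x_j<t$, use

$$h(x)=\Delta_t^jh(x+te_j)+2h(x+te_j)-h(x+2te_j),$$

and use the reflected identity near $x_j=1$. Treating one coordinate at a time gives $\|h\|_{L^1(\Omega)}\le C\|h\|_{L^1(\Omega_t)}+Ct^2[h]$. This proves the first inequality.

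If $|\varphi|\le1_{\Omega_t}$, then $\rho_t*\varphi$ belongs to $C_c^\infty(\Omega)$ and has $H^a$ norm at most $Ct^{-a}$. The second inequality follows by duality. ∎

### 2.3 Approximation theorems

Let $\overline{B_L}$ be the closure of $B_L$ in $C(\overline\Omega)$, and put

$$P_L(f)=\inf\{G>0:f\in G\overline{B_L}\}.$$

This functional is subadditive and lower semicontinuous. The triangle inequality therefore extends to uniformly convergent series and to Riemann integrals. Moreover,

$$\|f\|_\infty\le P_L(f),\qquad P_{L+1}(\sigma(f))\le P_L(f),\qquad [f]\le2P_L(f).$$

For complex $f$ we set $P_L(f)=P_L(\operatorname{Re}f)+P_L(\operatorname{Im}f)$.

**Lemma 3.** *For $L\ge1$ and $l\in\mathbb Z^d$,*

$$P_{L+1}(uv)\le C\big(\|u\|_\infty P_L(v)+\|v\|_\infty P_L(u)\big),\qquad P_1(e^{i\pi l\cdot x})\le C(1+|l|)^2.$$

*Proof.* For real $u$ and $M=\|u\|_\infty$, we have

$$u^2=2\int_0^M\big(\sigma(u-t)+\sigma(-u-t)\big)\,dt.$$

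Hence $P_{L+1}(u^2)\le8\|u\|_\infty P_L(u)$. Apply this to $u/\|u\|_\infty\pm v/\|v\|_\infty$ and polarize. The complex case follows by separating real and imaginary parts.

For the second bound, let $l\ne0$, $u=l\cdot x/|l|_1\in B_0$ and $\psi(t)=e^{i\pi|l|_1t}$. Then use

$$\psi(u)=\psi(-1)+\psi'(-1)\sigma(u+1)+\int_{-1}^1\psi''(t)\sigma(u-t)\,dt.\qquad∎$$

Define

$$p_L(n)=\sup\{P_L(T):T\in\mathcal T_n,\ \|T\|_{L^\infty(\mathbb T^d)}\le1\}.$$

This quantity is nonincreasing in $L$, and Lemma 3 gives $p_1(n)\le Cn^{d+2}$.

**Theorem 1 (Upper bounds).** *Let $n\ge4$ be dyadic.*

*(a) If $d\le3$ and $L\ge25\log\log n+11$, then $p_L(n)\le Cn^2$.*

*(b) For every $d$ and every $\beta>\max\{2,d/2\}$, there is a depth $L$, independent of $n$, such that $p_L(n)\le Cn^\beta$.*

The proof splits frequencies as in the fast Fourier transform. It uses an elementary case of the Littlewood–Paley inequality for equal intervals (see [16]) and the dual form of Khinchin's inequality.

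*Proof.* We first show that, for dyadic $q$ with $2\le q\le n/2$,

$$p_{L+1}(n)\le Cq^dn^2+Cq^{d/2}\sqrt{\log q}\;p_L(n/q).\tag{5}$$

Let $T\in\mathcal T_n$ satisfy $\|T\|_\infty\le1$, and put $m=n/(2q)$. The translates by $m\mathbb Z^d$ of the Fourier coefficients of $F_m$ form a partition of unity. Thus

$$T(x)=\sum_{|l|_\infty\le2q}e^{i\pi ml\cdot x}T_l(x),\qquad T_l=F_m*(e^{-i\pi ml\cdot(\cdot)}T)\in\mathcal T_m.$$

For fixed $x$, the number $T_l(x)$ is the Fourier coefficient, at frequency $ml$, of

$$y\mapsto m^{-d}\sum_{\nu\in\{0,\dots,m-1\}^d}F_m(x-y-2\nu/m)\,T(y+2\nu/m).$$

This function is bounded by $1$, because $F_m\ge0$ and $m^{-d}\sum_\nu F_m(\cdot-2\nu/m)=1$. Bessel's inequality yields

$$\sum_l|T_l(x)|^2\le1\quad\text{for all }x.\tag{6}$$

Next let $y_\nu=\nu/(2m)$ for $\nu\in\{0,\dots,4m-1\}^d$, and put $\Phi_\nu=(4m)^{-d}v_m(\cdot-y_\nu)$. Averaging over this grid integrates $\mathcal T_{3m}$ exactly. Therefore

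$$T_l=\sum_\nu T_l(y_\nu)\Phi_\nu,\qquad \sum_\nu|\Phi_\nu|\le3^d.\tag{7}$$

Let $\varepsilon=(\varepsilon_l)_{|l|_\infty\le2q}$ be independent random signs. For real vectors $y$, Khinchin's inequality gives $|y|_2\le\sqrt3\,\mathbb E|\varepsilon\cdot y|$. For a real vector $z$, the functional $\varepsilon\cdot y\mapsto z\cdot y$ therefore has norm at most $\sqrt3|z|_2$ on a subspace of $L^1$. By the Hahn–Banach theorem, $z=\mathbb E[\varepsilon\,\alpha(\varepsilon)]$ for a function $\alpha$ with $|\alpha|\le\sqrt3|z|_2$.

Apply this to the real and imaginary parts of $(T_l(y_\nu))_l$. By (6), there are functions $\alpha_\nu$ with $|\alpha_\nu|\le\sqrt3$ and $T_l(y_\nu)=\mathbb E[\varepsilon_l\alpha_\nu(\varepsilon)]$. Then (7) gives

$$T=\mathbb E[R_\varepsilon S_\varepsilon],\qquad R_\varepsilon=\sum_l\varepsilon_le^{i\pi ml\cdot x},\qquad S_\varepsilon=\sum_\nu\alpha_\nu(\varepsilon)\Phi_\nu.$$

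Here $S_\varepsilon\in\mathcal T_{n/q}$ and $\|S_\varepsilon\|_{L^\infty(\mathbb T^d)}\le C$. Lemma 3 gives $P_1(R_\varepsilon)\le Cq^dn^2$. The Salem–Zygmund inequality [17, Chapter 6] gives $\mathbb E\|R_\varepsilon\|_\infty\le Cq^{d/2}\sqrt{\log q}$. The product estimate of Lemma 3 now proves (5).

We iterate (5) with dyadic numbers $q_1,q_2,\ldots\ge2$. Put $Q_0=1$ and $Q_i=q_1\cdots q_i$. Stop at the first index $I$ with $n/Q_{I-1}<2q_I$, and there use

$$p_1(n/Q_{I-1})\le Cq_I^d(n/Q_{I-1})^2.$$

This yields

$$p_I(n)\le Cn^2\sum_{i=1}^Iq_i^d\prod_{j<i}\Big(Cq_j^{d/2-2}\sqrt{\log q_j}\Big).\tag{8}$$

(a) Since $d\le3$, there is $q_0\ge2$ such that each factor in the product is at most $q_j^{-1/4}$ when $q_j\ge q_0$. Let $q_i$ be the least dyadic number with $q_i\ge q_0Q_{i-1}^{1/24}$. The $i$-th summand in (8) is at most $8q_0^3Q_{i-1}^{-1/8}$, so the sum is bounded. Also $\log Q_i\ge(25/24)^{i-1}\log2$ for $i\ge1$, and $Q_{I-1}\le n$. Hence $I\le25\log\log n+11$.

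(b) Fix $L$, and let every $q_i$ be the least dyadic number that is at least $n^{1/L}$. Then $I\le L$, and (8) gives

$$p_L(n)\le C_L\,n^{\max\{2,d/2\}+d/L}(\log n)^{L/2}.$$

It remains to take $L$ large. ∎

We need approximants that are also accurate in a negative norm.

**Corollary 1.** *Let $a>0$, $2\le\beta\le d+2$ and $0\le s<\beta$. Let $f\in C^s$ if $s>0$, and $f\in L^\infty(\Omega)$ if $s=0$. For dyadic $n\ge4$ there are $f_n\in C(\overline\Omega)$ and numbers $E_n\le Cn^{-s}$, with $E_n\to0$, such that*

$$\|f-f_n\|_{L^2}\le E_n,\qquad\|f-f_n\|_{\widetilde H^{-a}}\le n^{-a}E_n.$$

*If $p_L(\nu)\le C_0\nu^\beta$ for all dyadic $1\le\nu\le2n^2$, then $P_L(f_n)\le C_1n^{\beta-s}$. The constant $C_1$ depends on $C_0$, but not on $n$ or $L$.*

*Proof.* Extend $f$ to a periodic function $\tilde f$ of the same regularity. Put $h_n=(\tilde f-V_n\tilde f)|_\Omega$. Then $\|h_n\|_\infty\le Cn^{-s}$ and $\|h_n\|_{L^2}\to0$.

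On each cell $(i+\Omega)/n$, let $c_n$ be $Z(nx-i)$ times a polynomial of degree at most $\lceil a\rceil$. Choose the polynomial so that $h_n-c_n$ is orthogonal on the cell to all polynomials of that degree. This is possible because the Gram matrix with weight $Z$ is positive definite. By scaling,

$$\|c_n\|_{L^2}\le C\|h_n\|_{L^2},\qquad\|c_n\|_{C^j}\le C_jn^{j-s}\quad(j=0,1,\dots).$$

Set $f_n=V_n\tilde f+c_n$, so that $f-f_n=h_n-c_n$. Every $\varphi\in H^a(\mathbb R^d)$ lies within $Cn^{-a}\|\varphi\|_{H^a}$, in $L^2(\Omega)$, of a piecewise polynomial of degree at most $\lceil a\rceil$ on these cells. Both error bounds follow with $E_n=C\|h_n\|_{L^2}$.

By (2), we have $\|U_\nu\tilde f\|_\infty\le C\nu^{-s}$. Summing over dyadic $\nu\le n$ gives $P_L(V_n\tilde f)\le Cn^{\beta-s}$. Extend $c_n$ by zero to $\mathbb T^d$. Again by (2),

$$\|U_\nu c_n\|_\infty\le Cn^{-s}\min\{1,(n/\nu)^{2d+6}\}.$$

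Use $p_L(2\nu)\le C\nu^\beta$ for $\nu\le n^2$, and $p_L(2\nu)\le C\nu^{d+2}$ for $\nu>n^2$. Summation gives $P_L(c_n)\le Cn^{\beta-s}$. ∎

The next theorem shows why Theorem 1(a) needs growing depth and low dimension. It is proved in Appendix A.

**Theorem 2 (Lower bounds).** *Let $d\ge2$ and $L\ge1$, and let $n\ge4$ be dyadic. There is $\xi\in C_c^\infty(\Omega)$ with $\|\xi\|_{L^2}\ge c$ and $\|\xi\|_{C^s}+\|\xi\|_{H^s(\mathbb R^d)}\le C_sn^s$ for all $s\ge0$, such that*

$$\sup_{\phi\in B_L}|\langle\phi,\xi\rangle|\le\min\big\{C^Ln^{-2-32^{-L}},\ C\sqrt L\,n^{-d/2}\big\}.$$

## 3 A penalty-free expanding neural network method

### 3.1 Assumptions

**Assumption 1 (Forward operator).** The operator $A$ maps $L^\infty(\Omega)$ into a Banach space $\mathcal Y$, and $f^\dagger\in L^\infty(\Omega)$. There are $a>0$ and $C_A\ge1$ such that, for all $f\in L^\infty(\Omega)$,

$$C_A^{-1}\|f-f^\dagger\|_{H^{-a}}\le\|A(f)-A(f^\dagger)\|_{\mathcal Y}\le C_A\|f-f^\dagger\|_{\widetilde H^{-a}}.$$

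This is the usual two-sided condition of Hilbert scale theory [9, 10], stated without boundary conditions. Linearity is not required. For $d\ge2$, the Radon transform satisfies it with $a=(d-1)/2$ [18, Section II.5]. So does the model operator

$$A_a=(I-\Delta_N)^{-a/2}:L^2(\Omega)\to L^2(\Omega),\tag{9}$$

where $\Delta_N$ is the Neumann Laplacian. Indeed, $\|A_ah\|_{L^2}$ is equivalent to the $H^{-a}(\mathbb T^d)$ norm of the even extension of $h$. That extension restricts to $h$ on $\Omega$, and it is a sum of $2^d$ reflections of the zero extension.

**Assumption 2 (Expansion schedule).** The depths $L_k\ge1$ are nondecreasing, and the radii satisfy $\inf_kr_k>1$. The gains $G_k=r_k^{L_k+1}$ are nondecreasing and unbounded, and $G_{k+1}\le C_GG_k$ for a constant $C_G$.

By Lemma 1, the classes $\mathcal N_k=\mathcal N(L_k,r_k)=G_kB_{L_k}$ are nested. The main example is *pure depth expansion*, with $L_k=k$ and $r_k=r>1$. Another example is expansion of the radius at fixed depth, with $L_k=L$ and $r_k=2^k$.

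### 3.2 The algorithm

**Algorithm 1 (Expansion without a penalty).**

1. Input the data $g^\delta$, the noise level $\delta$, a number $\tau>1$ and a schedule.
2. Find the first index $k=k(\delta)$ for which some $\phi\in\mathcal N_k$ satisfies $\|A(\phi)-g^\delta\|_{\mathcal Y}\le\tau\delta$.
3. Return any such network as $f^\delta$.

Since no selection rule is imposed in step 3, we measure the worst case

$$\operatorname{err}(\delta)=\sup\|f^\delta-f^\dagger\|_{L^1(\Omega)}.$$

The supremum runs over all data with $\|g^\delta-g\|_{\mathcal Y}\le\delta$ and all admissible outputs.

### 3.3 Convergence analysis

Put

$$s_*=\frac{a\,(d-4)_+}{2a+4}.$$

**Theorem 3.** *Under Assumptions 1 and 2, the following assertions hold.*

*(a) **Termination.** Algorithm 1 terminates for every $\delta>0$.*

*(b) **Dimension at most three.** Let $d\le3$, and suppose that*

$$L_k\ge30\log\log G_k\quad\text{for all large }k.\tag{10}$$

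*Then $\operatorname{err}(\delta)\to0$ as $\delta\to0$, with no further condition on $f^\dagger\in L^\infty(\Omega)$. If $f^\dagger\in C^s$ with $0<s<2$, then, for small $\delta$,*

$$\operatorname{err}(\delta)\le C\delta^{s/(s+a)},\qquad G_{k(\delta)}\le C\delta^{-(2-s)/(s+a)}.$$

*(c) **Arbitrary dimension.** If $L_k\to\infty$ and $f^\dagger\in C^s$ with $s>s_*$, then $\operatorname{err}(\delta)\to0$. If also $s<\max\{2,d/2\}$, then $\operatorname{err}(\delta)=O(\delta^\gamma)$ for every $\gamma<(s-s_*)/(s+a)$.*

Pure depth expansion satisfies (10). In the Hölder case of (b), it stops at a depth

$$L(\delta)\le\frac{2-s}{s+a}\log_r(1/\delta)+C.$$

**Remark 1 (Optimality).** For linear $A$, no method improves the rate in (b) uniformly on a ball of $C^s$. Take a nonzero $\psi\in C_c^\infty(\Omega)$ whose moments vanish up to degree $\lceil a\rceil$. The two functions $\pm cn^{-s}\sum_i\psi(nx-i)$ lie in the ball, and their $L^1$ distance is of order $n^{-s}$. Both are compatible with the data $0$ for a suitable $n\asymp\delta^{-1/(s+a)}$.

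*Proof of Theorem 3.* (a) By Lemma 3, the union of the sets $G_kB_1$ is dense in $L^2(\Omega)$. The upper bound in Assumption 1 gives a network in this union with $\|A(\phi)-g\|_{\mathcal Y}\le(\tau-1)\delta$.

We prove (b) and (c) together. In (b), take $\beta=2$, and take $s=0$ if $f^\dagger$ is only bounded. In (c), decrease $s$ if necessary so that $s_*<s<\max\{2,d/2\}$, and take $\beta$ slightly larger than $\max\{2,d/2\}$. Let $f_n$, $E_n$ and $C_1$ be given by Corollary 1 for $f^\dagger$, with $C_0$ supplied by Theorem 1.

*Step 1: the stopping index.* Let $k_n$ be the first index with $G_{k_n}\ge C_1n^{\beta-s}$. For large $n$, Assumption 2 gives $G_{k_n}\le C_GC_1n^{\beta-s}$. In (b), condition (10) implies $L_{k_n}\ge25\log\log(2n^2)+11$ for large $n$. In (c), we have $L_{k_n}\to\infty$. In both cases, Theorem 1 and Corollary 1 show that $f_n$ lies in the uniform closure of $\mathcal N_{k_n}$ for large $n$.

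Suppose that $n$ is large and that

$$C_An^{-a}E_n<\tfrac12(\tau-1)\delta.\tag{11}$$

A network $\phi\in\mathcal N_{k_n}$ close enough to $f_n$ then satisfies $C_A\|\phi-f^\dagger\|_{\widetilde H^{-a}}<\frac12(\tau-1)\delta$. It meets the discrepancy test, so

$$G_{k(\delta)}\le G_{k_n}\le Cn^{\beta-s}.\tag{12}$$

*Step 2: the error.* Put $h=f^\delta-f_n$. Lemma 1 and (12) give $[h]\le Cn^{\beta-s}$. Assumption 1 and (11) give

$$\|h\|_{H^{-a}}\le C_A(\tau+1)\delta+n^{-a}E_n\le C\delta.$$

By Lemma 2, for every $0<t\le1/4$,

$$\operatorname{err}(\delta)\le E_n+C\big(t^{-a}\delta+t^2n^{\beta-s}\big).\tag{13}$$

*Step 3: bounded solutions.* Let $\beta=2$ and $s=0$. Fix $\kappa\in(0,1)$, and choose a dyadic $n$ between $\kappa\delta^{-1/a}$ and $2\kappa\delta^{-1/a}$. Since $E_n\to0$, condition (11) holds for small $\delta$. With $t=\sqrt\kappa/n$, estimate (13) yields

$$\limsup_{\delta\to0}\operatorname{err}(\delta)\le C(\kappa^{a/2}+\kappa).$$

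The constant does not depend on $\kappa$, so we may let $\kappa\to0$.

*Step 4: Hölder solutions.* Since $E_n\le Cn^{-s}$, we can satisfy (11) with $n\asymp\delta^{-1/(s+a)}$. Taking $t=n^{-(a+\beta)/(a+2)}$ in (13) gives

$$\operatorname{err}(\delta)\le Cn^{-s+a(\beta-2)/(a+2)}.$$

For $\beta=2$, this and (12) prove (b). As $\beta$ decreases to $\max\{2,d/2\}$, the number $a(\beta-2)/(a+2)$ decreases to $s_*$. This proves (c). ∎

**Remark 2 (Finite width).** By Maurey's sampling argument, each sum in the definition of $B_L$ can be replaced by one with $m$ terms, at an $L^2$ error of at most $m^{-1/2}$. Doing this recursively gives width at most $m^L$ and error at most $Lm^{-1/2}$. Because of the margin in (11), Theorem 3 remains true if the width at stage $k$ is capped at any number that is at least

$$\Big\lceil\Big(\frac{2C_AL_kG_k}{(\tau-1)\delta}\Big)^2\Big\rceil^{L_k}.$$

## 4 Two model problems

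### 4.1 A finitely smoothing problem: depth is necessary

Let $A=A_a$ be the operator (9). We say that Algorithm 1 *diverges at $f^\dagger$* if there are noise levels $\delta_j\to0$ and admissible data $g^{\delta_j}$ such that $\|f^{\delta_j}-f^\dagger\|_{L^1}\to\infty$ for every choice of outputs in step 3. In that case, neither residual minimization nor any other selection among the fitting networks restores convergence.

**Theorem 4.** *Let $a>0$ and $A=A_a$, and let the schedule satisfy Assumption 2.*

*(a) If $d\ge2$ and $L_k\le L$ for all $k$, then for every $0<s<32^{-L}a/(a+2)$ the algorithm diverges at some $f^\dagger\in C^s$.*

*(b) If $d\ge2$ and $L_k\le\frac18\log\log G_k$ for all large $k$, then the algorithm diverges at some continuous $f^\dagger$.*

*(c) If $d\ge5$ and $0<s<s_*$, then the algorithm diverges at some $f^\dagger\in C^s$.*

Together with Theorem 3, this gives three sharp statements for $A_a$:

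- For $2\le d\le4$, the algorithm converges for all Hölder solutions if and only if the depth is unbounded.
- For $d=2,3$, the order $\log\log G_k$ in (10) cannot be lowered.
- For $d\ge5$, the threshold $s_*$ cannot be lowered.

*Proof.* Let

$$D_k=\inf_{\phi\in\mathcal N_k}\|A(\phi-f^\dagger)\|_{L^2}.$$

By density, $D_k\to0$.

*Step 1: a criterion for divergence.* We show that the algorithm diverges at $f^\dagger$ whenever

$$\limsup_{k\to\infty}D_kG_k^{a/2}=\infty.\tag{14}$$

The idea is to choose the noise so that fitting it costs less gain than fitting more of the solution.

Consider the indices $k$ with $D_kG_k^{a/2}=\max_{j\le k}D_jG_j^{a/2}$. There are infinitely many, and $D_kG_k^{a/2}\to\infty$ along them. For a large such $k$, let $j$ be the last index with $G_j\le G_k/2$. Then $G_j\ge G_k/(2C_G)$, so $D_j\le(2C_G)^{a/2}D_k$. Define $\delta$ by

$$D_k^2=(\tau^2-\tfrac12)\delta^2.\tag{15}$$

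The ratio $\tau\delta/D_k$ is a constant larger than $1$. We can thus fix $\lambda\in(0,1)$, independent of $k$, with $D_k+\lambda D_j<\tau\delta$. Combine near-minimizers from $\mathcal N_k$ and $\mathcal N_j$ with weights $1-\lambda$ and $\lambda$. This gives

$$\phi_*\in(1-\lambda/2)G_kB_{L_k},\qquad\|A(\phi_*-f^\dagger)\|_{L^2}<\tau\delta.$$

The function $u_m=\sqrt2\cos(\pi mx_1)$ is a normalized eigenfunction of $A$, with eigenvalue $\mu_m\asymp m^{-a}$. Put $z=\delta\mu_m^{-1}u_m$. Lemma 3 gives $P_1(z)\le C\delta m^{a+2}$. Choose $m=\lfloor c(G_k/\delta)^{1/(a+2)}\rfloor$, with $c$ so small that $P_1(z)\le\lambda G_k/2$.

Take the data $g^\delta=g+Az=g+\delta u_m$. The function $\phi_*+z$ lies in the closure of $\mathcal N_k$, and its residual is strictly less than $\tau\delta$. Hence $k(\delta)\le k$, and every output belongs to $\mathcal N_k$. Therefore

$$\tau^2\delta^2\ge\|A(f^\delta-f^\dagger)-\delta u_m\|_{L^2}^2\ge D_k^2+\delta^2-2\delta\mu_m\langle f^\delta-f^\dagger,u_m\rangle.$$

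By (15), we obtain

$$\sqrt2\,\|f^\delta-f^\dagger\|_{L^1}\ge\langle f^\delta-f^\dagger,u_m\rangle\ge\frac{\delta}{4\mu_m}\ge c\big(D_kG_k^{a/2}\big)^{2/(a+2)}\to\infty.$$

*Step 2: solutions that satisfy (14).* Let $s\ge0$. Suppose that we have dyadic numbers $n_k\to\infty$, functions $\xi_k$ from Theorem 2 at frequency $n_k$, and numbers $\omega_k>0$ with

$$\omega_kn_k^s\to0,\qquad\sup_{\phi\in\mathcal N_k}|\langle\phi,\xi_k\rangle|=o(\omega_k),\qquad\omega_k(G_k/n_k^2)^{a/2}\to\infty.\tag{16}$$

Testing with $\xi_k$ shows that the functional $\omega_k^{-1}\langle\cdot,\xi_k\rangle$ has norm at least $c/(\omega_kn_k^s)$ on $C^s$. By the uniform boundedness principle, some $f^\dagger\in C^s$ satisfies $|\langle f^\dagger,\xi_k\rangle|\ge\omega_k$ for infinitely many $k$. For large such $k$ and all $\phi\in\mathcal N_k$,

$$\omega_k/2\le|\langle\phi-f^\dagger,\xi_k\rangle|\le Cn_k^a\|A(\phi-f^\dagger)\|_{L^2}.$$

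Thus $D_k\ge c\,\omega_kn_k^{-a}$, and (14) follows. It remains to arrange (16).

*Step 3: cases (a) and (c).* Put $\beta=2+32^{-L}$ in (a), and $\beta=d/2$ in (c). Choose $s<s'<s''<a(\beta-2)/(a+2)$. Take $n_k^{\beta-s''}\asymp G_k$ and $\omega_k=n_k^{-s'}$. The first condition in (16) is then clear.

Since $\inf r_k>1$, we have $L_k\le C\log G_k\le C\log n_k$. Apply Theorem 2 with depth $L$ in (a), and with depth $L_k$ in (c). It gives

$$\sup_{\phi\in\mathcal N_k}|\langle\phi,\xi_k\rangle|\le C\sqrt{\log n_k}\;n_k^{-s''}=o(\omega_k).$$

The last condition in (16) holds because $a(\beta-2-s'')/2>s''>s'$.

*Step 4: case (b).* Put $\ell_k=\log G_k$. Take $s=0$, $n_k^2\asymp G_k/\ell_k$ and $\omega_k=\ell_k^{-a/4}$. The first and last conditions in (16) are immediate. For large $k$ we have $32^{-L_k}\ge\ell_k^{-1/2}$ and $\log n_k\ge\ell_k/3$. Theorem 2 with depth $L_k$ gives

$$\sup_{\phi\in\mathcal N_k}|\langle\phi,\xi_k\rangle|\le\ell_k^C\exp\big(-\sqrt{\ell_k}/3\big)=o(\omega_k).\qquad∎$$

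### 4.2 Backward heat conduction

The heat equation is one of the test problems of [8]. It does not satisfy Assumption 1, but the same method applies.

**Theorem 5.** *Let $d\le3$, $\mathcal Y=L^2(\Omega)$ and $A=e^{t_0\Delta_D}$, where $t_0>0$ and $\Delta_D$ is the Dirichlet Laplacian. Let the schedule satisfy Assumption 2 and (10). If $f^\dagger\in C(\overline\Omega)$ vanishes on $\partial\Omega$, then $\operatorname{err}(\delta)\to0$. If its odd extension belongs to $C^s(\mathbb T^d)$ with $0<s<2$, then $\operatorname{err}(\delta)=O(|\log\delta|^{-s/2})$.*

*Proof.* Tildes denote extensions to $\mathbb T^d$ that are odd in each variable. On such functions, $A$ multiplies the Fourier coefficient at $l$ by $e^{-\pi^2t_0|l|^2}$.

Let $n$ be the least dyadic number with $e^{-\pi^2t_0n^2}\le\delta$, and put $f_n=V_n\tilde f^\dagger$. Then

$$\|A(f_n-f^\dagger)\|_{L^2}\le\delta\|f_n-f^\dagger\|_{L^2}=o(\delta).$$

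Set $E_n=n^{-s}$ in the Hölder case. In the continuous case, set

$$E_n=n^{-1}+\|f_n-f^\dagger\|_\infty+n^{-2}\sum_{\nu\le n}\nu^2\|U_\nu\tilde f^\dagger\|_\infty,$$

where the sum is over dyadic $\nu\ge1$. This tends to zero because $\|U_\nu\tilde f^\dagger\|_\infty\to0$.

By Theorem 1(a), we have $P_L(f_n)\le Cn^2E_n$ whenever $L\ge25\log\log(2n)+11$. The number $n^2E_n$ is at least a fixed positive power of $n$. Thus (10) and Step 1 of the proof of Theorem 3 give $G_{k(\delta)}\le Cn^2E_n$. Consequently, $h=f^\delta-f_n$ satisfies

$$[h]\le Cn^2E_n,\qquad\|Ah\|_{L^2}\le C\delta.$$

Let $m=\lfloor n/(8d)\rfloor$. The frequencies of $V_m\tilde h$ satisfy $|l|^2\le n^2/16$. Minimality of $n$ gives $e^{\pi^2t_0n^2/16}\le\delta^{-1/4}$, so $\|V_m\tilde h\|_{L^2}\le C\delta^{3/4}$. Applying (2) to $\rho_t*\tilde h$ yields

$$\|\rho_t*h\|_{L^1(\Omega_t)}\le C\delta^{3/4}+C(tm)^{-1}\|h\|_{L^1(\Omega)}.$$

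Insert this into the first inequality of Lemma 2. Take $t=C_2/m$, with $C_2$ large enough to absorb the last term. Then $\operatorname{err}(\delta)\le C(\delta^{3/4}+E_n)$. Since $n\asymp|\log\delta|^{1/2}$, both claims follow. ∎

## 5 Conclusions

For finitely smoothing problems in dimension at most three, adding layers to a ReLU network with neuronwise bounded parameters is a regularization method by itself. A gain $G$ limits oscillations of unit height to frequencies of order $\sqrt G$, at any width and depth. A depth of order $\log\log G$ is enough to represent all bounded functions up to that frequency. For $d\ge2$, networks of bounded depth need a larger gain to fit some Hölder solutions, and in the model problem they then fit the noise.

Several questions remain open. Assumption 1 requires a two-sided estimate that [8] does not need, and our results do not cover its Gaussian deconvolution and impedance tomography examples. We have treated only the parameter norm (3), and we have not analyzed the optimization required in step 2 of Algorithm 1. Convergence for all bounded solutions when $d=4$, and at the endpoint $s=s_*$ when $d\ge5$, is also undecided.

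## Appendix A Proof of Theorem 2

We use two published results. As before, $\varepsilon$ is a vector of independent random signs.

**(R)** For any $x_1,\dots,x_m\in\overline\Omega$ and $L\ge1$,

$$\mathbb E\sup_{\phi\in B_L}\Big|\sum_i\varepsilon_i\phi(x_i)\Big|\le C\sqrt{mL},$$

where $C$ depends only on $d$. This is [19, Theorem 2], with a constant coordinate appended to the input. Its use for approximation lower bounds follows [11].

**(F)** Let $\mathcal V\subset[-1,1]^D$. A set $S$ of coordinates is *$t$-shattered* if there is $y\in\mathbb R^S$ such that, for every sign pattern, some $z\in\mathcal V$ satisfies $\varepsilon_i(z_i-y_i)\ge t$ for all $i\in S$. Let $0<t\le1$, and let $v$ be the largest size of a $t/4$-shattered set. Then $\mathcal V$ is covered by at most $\exp\big(C(1+v)\log^2(2D/t)\big)$ maximum-norm balls of radius $t$. See [20] and [21, Theorem 12.8].

If $S$ is $t$-shattered, averaging over the signs outside $S$ and applying Jensen's inequality gives

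$$t|S|\le\mathbb E\sup_{z\in\mathcal V}\varepsilon\cdot z.\tag{17}$$

We first work in dimension two. For dyadic $n\ge2$, let $\mathcal D_n\phi$ be the vector of all second differences $\Delta_{1/n}^j\phi$, $j=1,2$, whose three nodes lie in $n^{-1}\mathbb Z^2\cap[0,1]^2$. It has at most $2n^2$ entries. For $\phi\in B_L$, Lemma 1 and (4) show that the absolute values of the entries along one grid line sum to at most $2/n$. Hence

$$|\mathcal D_n\phi|_\infty\le2/n,\qquad|\mathcal D_n\phi|_1\le8.\tag{18}$$

Put

$$w_L(n)=\mathbb E\sup_{\phi\in B_L}\varepsilon\cdot\mathcal D_n\phi.$$

**Lemma 4.** *For $L\ge1$ and dyadic $n\ge2$, we have $w_L(n)\le C^Ln^{-32^{-L}}$.*

*Proof.* Let $\mathcal H_L(\gamma)$ be the logarithm of the least size of a uniform $\gamma$-net of $B_L$ on $[0,1]^2$, with centers in $B_L$. Suppose that

$$\mathcal H_L(\gamma)\le M\gamma^{\theta-1}\qquad(0<\gamma\le1),\tag{19}$$

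with $M\ge1$ and $0<\theta\le1/2$. Since $B_0$ is three-dimensional, this holds for $L=0$ with $\theta=1/2$. All constants $C$ in this proof are absolute.

*Step 1: from $\mathcal H_L$ to $w_{L+1}$.* By the definition of $B_{L+1}$,

$$w_{L+1}(n)=\mathbb E\sup_{u\in B_L}|\varepsilon\cdot z(u)|,\qquad z(u)=\mathcal D_n\sigma(u).$$

For dyadic $t$, let $\chi_t$ be the even piecewise linear hat function that equals $1$ at $\pm t$ and vanishes for $|y|\le t/2$ and for $|y|\ge2t$. Define $z^t(u)$ by applying $y\mapsto y\chi_t(y)$ to each entry of $z(u)$. This scalar map has a Lipschitz constant independent of $t$.

By (18), the sum of $z^t(u)$ over dyadic $t\in[n^{-3},2/n]$ differs from $z(u)$ by at most $2/n$ in $\ell^1$. Also, $z^t(u)$ has at most $16/t$ nonzero entries, and $|z^t(u)|_2^2\le16t$.

Put $\eta=n^{-\theta/3}$. If $\|u-u'\|_\infty\le\eta t$, then $|z(u)-z(u')|_\infty\le4\eta t$. The bound on the supports gives $|z^t(u)-z^t(u')|_1\le C\eta$. Apply the sub-Gaussian maximal inequality to an $\eta t$-net of $B_L$. By (19) and $t\le2/n$,

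$$\mathbb E\sup_u|\varepsilon\cdot z^t(u)|\le C\eta+C\sqrt{t\big(1+\mathcal H_L(\eta t)\big)}\le C\eta+C\sqrt{Mn^{-\theta}/\eta}.$$

Summing over the $O(\log n)$ values of $t$ gives

$$w_{L+1}(n)\le C\sqrt M\,n^{-\theta/3}\log n\le C\theta^{-1}\sqrt M\,n^{-\theta/4}.\tag{20}$$

*Step 2: from $w_{L+1}$ to $\mathcal H_{L+1}$.* Let $I_n$ be piecewise bilinear interpolation on the grid of mesh $1/n$. The function $I_{2n}\phi-I_n\phi$ vanishes at the old nodes. At an edge midpoint it equals $-\frac12$ times a second difference. At a cell center it is a combination of three second differences with coefficients $-\frac12,-\frac14,-\frac14$. Thus

$$\|I_{2n}\phi-I_n\phi\|_\infty\le|\mathcal D_{2n}\phi|_\infty.$$

Given $0<\gamma\le1$, let $J$ be the least integer with $2^J\ge8/\gamma$. The elements of $B_{L+1}$ are $1$-Lipschitz, so any two of them satisfy

$$\|\phi-\phi'\|_\infty\le\frac\gamma4+\max_{\{0,1\}^2}|\phi-\phi'|+\sum_{j=1}^J|\mathcal D_{2^j}(\phi-\phi')|_\infty.$$

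Cover the corner values, and each set $\mathcal D_{2^j}B_{L+1}$, by maximum-norm balls of radius $t=\gamma/(4J+4)$. The resulting subsets of $B_{L+1}$ have diameter at most $\gamma$. By (F) and (17),

$$\mathcal H_{L+1}(\gamma)\le CJ^2\sum_{j=1}^J\Big(1+\min\big\{4^j,\ J\gamma^{-1}w_{L+1}(2^j)\big\}\Big).$$

Use the first term of the minimum when $2^j\le\gamma^{-1/4}$, and use (20) otherwise. Then

$$\mathcal H_{L+1}(\gamma)\le CJ^4\theta^{-1}\sqrt M\,\gamma^{\theta/16-1}\le C\theta^{-5}\sqrt M\,\gamma^{\theta/32-1}.$$

By induction, (19) holds for every $L$, with $\theta=\frac12\,32^{-L}$ and $M\le C^{L+1}$. Substituting these values into (20) proves the lemma. ∎

*Proof of Theorem 2.* We construct one function for each of the two bounds, and keep the one with the smaller bound. Both are sums of order $n^2$ or $n^d$ disjointly supported scaled bumps that fill a fixed fraction of $\Omega$. The stated $L^2$, $C^s$ and $H^s$ estimates therefore hold for every choice of signs.

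For the first bound, put

$$\psi(y_1,y_2)=\big(\zeta(y_1+1)-2\zeta(y_1)+\zeta(y_1-1)\big)\zeta(y_2).$$

Let $i$ range over $\{1,5,\dots,n-3\}\times\{0,\dots,n-1\}$, and define

$$\xi(x)=\sum_i\varepsilon_i\,\psi(nx_1-i_1,nx_2-i_2)\prod_{j\ge3}\zeta(x_j).$$

A change of variables gives

$$\langle\phi,\xi\rangle=n^{-2}\int_\Omega Z(y)\sum_i\varepsilon_i\,\Delta_{1/n}^1\phi_y(i/n)\,dy,$$

where $\phi_y(x_1,x_2)=\phi(x_1+y_1/n,\,x_2+y_2/n,\,y_3,\dots,y_d)$. This substitution maps $B_0$ into twice the planar set $B_0$. By homogeneity, it maps $B_L$ into twice the planar set $B_L$.

Discarding coordinates does not increase the expectation that defines $w_L$, again by Jensen's inequality. Hence

$$\mathbb E\sup_{\phi\in B_L}|\langle\phi,\xi\rangle|\le Cn^{-2}w_L(n).$$

By Lemma 4, some choice of signs gives the first bound.

For the second bound, take $\xi(x)=\sum_i\varepsilon_iZ(nx-i)$ with $i\in\{0,\dots,n-1\}^d$. Then

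$$\langle\phi,\xi\rangle=n^{-d}\int_\Omega Z(y)\sum_i\varepsilon_i\,\phi\big((i+y)/n\big)\,dy.$$

By (R), the expected supremum of its absolute value over $B_L$ is at most $C\sqrt L\,n^{-d/2}$. Some choice of signs satisfies this bound. ∎
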